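# A SHORT PROOF OF THE TWO-SLOPE THEOREM

Claude

*Autonomous unpublished manuscript*

A short proof is given of the two-slope theorem of Gomory and Johnson: a continuous, piecewise linear, minimal valid inequality for the group problem on the unit interval is extreme, and is in fact a facet, if it has only two slopes. The forms of the theorem without minimality and with continuous variables are included. A competing inequality is corrected so that it vanishes at two points next to the origin, and is then seen to vanish everywhere. Derivatives, the Interval Lemma and the usual linear system for the slopes are not needed. The same correction proves the $(k+1)$-slope theorem for genuinely $k$-dimensional piecewise linear functions without the Knaster–Kuratowski–Mazurkiewicz lemma.

## 1. Review of the problem

The subject of this paper is the central result of Gomory and Johnson [8], namely their Theorem 3.3 with its Corollaries 3.4 and 3.5. The proof occupies Sections 2.1 and 2.2 and uses no result from [8] or from later work. Sections 3 and 4 give applications of the method.

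### 1.1. *The problems* $\mathrm P(U,u_0)$ *and* $\mathrm P^+_-(I,u_0)$

Write $I=\mathbb R/\mathbb Z$, and let $G_n$ be its subgroup of order $n$. A function on $I$ is regarded as a function on $\mathbb R$ with period 1.

Let $U$ be $I$ or $G_n$, and fix $u_0\in U\setminus\{0\}$. A *solution* of $\mathrm P(U,u_0)$ is a finite list $(u_1,\dots,u_m)$ of elements of $U$, with repetitions allowed, whose sum is $u_0$. (In [8] such a list is recorded by its multiplicities $t(u)$.) A solution of $\mathrm P^+_-(I,u_0)$ is a list in $I$ together with real numbers $s^+,s^-\ge0$ such that $\sum u_i+s^+-s^-=u_0$ in $I$.

### 1.2. *Inequalities*

A function $\pi\ge0$ on $U$ with $\pi(0)=0$ is a *valid inequality* for $\mathrm P(U,u_0)$ if $\sum\pi(u_i)\ge1$ for every solution. A solution giving equality is *tight* for $\pi$. For $\mathrm P^+_-(I,u_0)$, a valid inequality is a triple $(\pi,\pi^+,\pi^-)\ge 0$ with $\pi(0)=0$ such that $\sum\pi(u_i)+\pi^+s^++\pi^-s^-\ge1$ for every solution.

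A valid inequality is *extreme* if it is not the midpoint of two different valid inequalities. Following [9], we call $\pi$ a *facet* if it is the only valid inequality for which all the tight solutions of $\pi$ are tight. Facets are extreme: if $\pi=\frac12(\rho+\sigma)$ with $\rho,\sigma$ valid, a solution tight for $\pi$ must be tight for both $\rho$ and $\sigma$.

A function $\pi\ge0$ with $\pi(0)=0$ is *subadditive* if $\pi(u)+\pi(v)\ge\pi(u+v)$ for all $u,v$. It is *symmetric* if
$$\pi(u)+\pi(u_0-u)=1\quad\text{for all }u. \tag{1.1}$$
A subadditive function with $\pi(u_0)=1$ is clearly valid. The pointwise minimal valid inequalities are exactly the symmetric subadditive functions [7]. We need this fact only to match our hypotheses with those in the literature.

### 1.3. *Two-slope functions*

A *two-slope function* is a continuous function $\pi\ge0$ on $I$, with $\pi(0)=0$, that consists of finitely many linear pieces, each of slope $\pi^+>0$ or $-\pi^-<0$. Its *segments* are the maximal closed intervals of $\mathbb R$ on which it is affine.

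**Theorem 1.1** [8, Theorem 3.3, Corollaries 3.4 and 3.5]. *Let $\pi$ be a subadditive two-slope function with $\pi(u_0)=1$.*

(a) *$\pi$ is not the midpoint of two different subadditive valid inequalities for $\mathrm P(I,u_0)$.*

(b) *If $\pi$ is symmetric, then it is a facet, and hence an extreme valid inequality, for $\mathrm P(I,u_0)$.*

(c) *If $\pi$ is symmetric, then $(\pi,\pi^+,\pi^-)$ is an extreme valid inequality for $\mathrm P^+_-(I,u_0)$.*

The word "facet" in (b) is the later strengthening from [9]. Neither $u_0$ nor the break points need be rational.

### 1.4. *Earlier proofs*

The proofs known to us compare $\pi$ with a competitor $\rho$ in three stages.

1. Each relation $\pi(u)+\pi(v)=\pi(u+v)$ is shown to hold for $\rho$ as well.
2. The function $\rho$ is shown to be affine on every segment, with one slope on the rising segments and another on the falling ones. In [8] this is done with one-sided derivatives, whose existence takes a separate lemma. In [9], and in the textbook proof [5, Theorem 6.27], it is done with the Interval Lemma, which describes the bounded solutions of $\rho(u)+\rho(v)=\rho(u+v)$ when $u$ and $v$ range over two arbitrary intervals.
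3. The two slopes are determined from a linear system, whose coefficients are the total lengths of the rising and falling parts on each side of $u_0$. This system must be shown to be nonsingular.

The extensions to two rows [6] and to $k$ rows [3] follow the same plan. For $k$ rows, the third stage is the hardest and relies on the Knaster–Kuratowski–Mazurkiewicz lemma; see also the survey [2].

We keep the first stage and replace the other two. Rather than find the slopes of $\rho$, we subtract from it a multiple of $\pi$ and a linear function, chosen at the origin, and show that nothing remains.

The relations (2.2) below are those already used in [8]. The halving argument in step (i) is a form of the classical proof that bounded additive functions are linear (see [1]), and it is needed only on the two segments at the origin. The contribution here is the correction (2.1), which we have not found in earlier proofs.

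## 2. Proof of the two-slope theorem

### 2.1. *Functions that are additive wherever $\pi$ is*

We say that $\rho$ is *additive wherever $\pi$ is* if $\pi(u)+\pi(v)=\pi(u+v)$ implies $\rho(u)+\rho(v)=\rho(u+v)$. The idea of the next lemma is that the curve $(x,\pi(x),\rho(x))$ then travels in only two directions, and so stays in a plane. The equation of that plane can be read off at the origin.

**Lemma 2.1.** *Let $\pi$ be a two-slope function, and let $\rho$ be a bounded function on $I$ that is additive wherever $\pi$ is. Then $\rho$ is a multiple of $\pi$.*

**Proof.** Since $\pi\ge0=\pi(0)$, there is an $\varepsilon>0$ with $\pi(h)=\pi^+h$ and $\pi(-h)=\pi^-h$ for $0\le h\le\varepsilon$. Choose $\lambda$ and $\mu$ so that
$$\varphi(x)=\rho(x)-\lambda\pi(x)-\mu x,\qquad x\in\mathbb R, \tag{2.1}$$
vanishes at $\varepsilon$ and $-\varepsilon$. Explicitly, $\lambda=\dfrac{\rho(\varepsilon)+\rho(-\varepsilon)}{\pi(\varepsilon)+\pi(-\varepsilon)}$ and $\mu=\dfrac{\rho(\varepsilon)-\lambda\pi(\varepsilon)}{\varepsilon}$.

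Call the step from $x$ to $x+h$ *uphill* if it stays in one segment, $|h|\le\varepsilon$, and $\pi(x+h)\ge\pi(x)$. Such a step goes right on a rising segment and left on a falling one, and in both cases $\pi(x+h)=\pi(x)+\pi(h)$. All three terms of (2.1) satisfy this relation, so
$$\varphi(x+h)=\varphi(x)+\varphi(h)\quad\text{for every uphill step.} \tag{2.2}$$

(i) *$\varphi$ vanishes on $[-\varepsilon,\varepsilon]$.* Let $M<\infty$ be the supremum of $|\varphi|$ on this interval. For $0\le h\le\varepsilon/2$, (2.2) gives
$$\varphi(2h)=2\varphi(h),\qquad \varphi(\varepsilon-h)+\varphi(h)=\varphi(\varepsilon)=0 .$$
Hence $|\varphi(\varepsilon-h)|=|\varphi(h)|\le M/2$, so $|\varphi|\le M/2$ on $[0,\varepsilon]$. The same holds on $[-\varepsilon,0]$, with $-h$ and $-\varepsilon$ in place of $h$ and $\varepsilon$. Thus $M=0$.

(ii) *$\varphi$ vanishes everywhere.* By (i) and (2.2), an uphill step leaves $\varphi$ unchanged. So $\varphi$ is constant on each segment, and since consecutive segments share an end point, $\varphi\equiv0$.

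Finally, $\rho$ and $\pi$ have period 1, so $\mu=\varphi(0)-\varphi(1)=0$. Therefore $\rho=\lambda\pi$. ∎

### 2.2. *Extremality*

It remains to carry out the first stage, which is standard.

**Proof of Theorem 1.1.** (a) Let $\pi=\frac12(\rho+\sigma)$ with $\rho,\sigma$ subadditive and valid. Then $0\le\rho\le2\pi$. If $\pi(u)+\pi(v)=\pi(u+v)$, the non-negative numbers $\rho(u)+\rho(v)-\rho(u+v)$ and $\sigma(u)+\sigma(v)-\sigma(u+v)$ have sum zero, so both vanish. By Lemma 2.1, $\rho=\lambda\pi$. The numbers $\rho(u_0)$ and $\sigma(u_0)$ are at least 1 and have mean 1. Hence $\lambda=1$ and $\rho=\sigma=\pi$.

(b) Let $\rho$ be valid, and let every solution tight for $\pi$ be tight for $\rho$. By (1.1), each solution $(u,\,u_0-u)$ is tight for $\pi$. Hence $\rho$ is symmetric, which gives $0\le\rho\le1$ and $\rho(u_0)=1$. If $\pi(u)+\pi(v)=\pi(u+v)$, then $(u,\,v,\,u_0-u-v)$ is also tight for $\pi$, and therefore
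$$\rho(u)+\rho(v)=1-\rho(u_0-u-v)=\rho(u+v). \tag{2.3}$$
By Lemma 2.1, $\rho=\lambda\pi$, and evaluation at $u_0$ gives $\lambda=1$.

(c) For $s\ge0$ we have $\pi(s)\le\pi^+s$ and $\pi(-s)\le\pi^-s$. Together with subadditivity, this shows that $(\pi,\pi^+,\pi^-)$ is valid. Suppose it is the midpoint of valid triples $(\rho,\rho^+,\rho^-)$ and $(\sigma,\sigma^+,\sigma^-)$. Taking $s^+=s^-=0$ shows that $\rho$ and $\sigma$ are valid for $\mathrm P(I,u_0)$, so $\rho=\sigma=\pi$ by (b).

With $\varepsilon$ as in Lemma 2.1, take the list $(u_0-\varepsilon)$ and $s^+=\varepsilon$, $s^-=0$. This solution gives
$$\rho^+\varepsilon\ge1-\pi(u_0-\varepsilon)=\pi(\varepsilon)=\pi^+\varepsilon .$$
Likewise $\sigma^+\ge\pi^+$, and so $\rho^+=\sigma^+=\pi^+$. The list $(u_0+\varepsilon)$ with $s^+=0$, $s^-=\varepsilon$ gives $\rho^-=\sigma^-=\pi^-$ in the same way. ∎

### 2.3. *The problem* $\mathrm P(G_n,u_0)$

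In [8], extremality for a cyclic group is deduced from extremality for $I$ by interpolation. The present argument applies to $G_n$ directly.

**Corollary 2.2.** *Let $\pi$ be a symmetric subadditive two-slope function, and let $u_0$ and all break points of $\pi$ lie in $G_n$. Then the restriction of $\pi$ to $G_n$ is an extreme valid inequality for $\mathrm P(G_n,u_0)$.*

**Proof.** Repeat the proofs of Lemma 2.1 and Theorem 1.1(b) with $\varepsilon=1/n$, restricting all arguments to multiples of $1/n$. Step (i) is not needed, since the only nonzero steps are $h=\pm\varepsilon$. ∎

## 3. Several rows

### 3.1. *Definitions*

Replace $I$ by $I^k=\mathbb R^k/\mathbb Z^k$. The definitions of Section 1.2 for $\mathrm P(I,u_0)$ carry over unchanged.

A function $\pi$ on $I^k$ is *piecewise linear* if $\mathbb R^k$ is covered by a locally finite family of closed $k$-dimensional polyhedra, the *cells*, on each of which $\pi$ is affine. Such a function is continuous. Its gradients on the cells are its *slopes*. It is *genuinely $k$-dimensional* if there is no direction $r\ne0$ such that $\pi$ is constant on every line parallel to $r$.

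### 3.2. *The shape of $\pi$ at the origin*

The interval $[-\varepsilon,\varepsilon]$ will be replaced by a simplex. The next lemma supplies it, and is close to [3, Lemma 18].

**Lemma 3.1.** *Let $\pi$ be a subadditive, piecewise linear, genuinely $k$-dimensional function on $I^k$ with at most $k+1$ slopes. Then $\pi$ has exactly $k+1$ slopes $g_0,\dots,g_k$. Moreover, there are an $\varepsilon>0$ and a simplex $S$, with vertices $v_0,\dots,v_k$ and with $0$ in its interior, such that $\pi(v_j)=\varepsilon$ for all $j$ and*
$$\pi(x)=g_i\cdot x\quad\text{on}\quad S_i=\operatorname{conv}\bigl(\{0\}\cup\{v_j:j\ne i\}\bigr).$$

**Proof.** Let the $g_i$ be the slopes, and put $\psi(x)=\max_i g_i\cdot x$. Take a ball $B$ about $0$ that meets only cells containing $0$, and let $x\in B$. Then $\pi(x)$ is one of the numbers $g_i\cdot x$, and $\pi(hx)=h\pi(x)$ for $0\le h\le1$. For any $i$, take $y$ interior to a cell of slope $g_i$. For small $h>0$,
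$$h\,g_i\cdot x=\pi(y+hx)-\pi(y)\le\pi(hx)=h\pi(x).$$
Hence $\pi=\psi$ on $B$.

Suppose $\psi(r)\le0$ for some $r\ne0$. Then for all small $h\ge0$ we have $\pi(hr)=0$, and so $\pi(x+hr)\le\pi(x)$ for every $x$. The two sides are continuous in $x$ and have the same integral over $I^k$, so they are equal. Thus $\pi$ is constant in the direction $r$, contrary to hypothesis.

So $\psi>0$ away from $0$. For small $\varepsilon>0$, the set $S=\{x:\psi(x)\le\varepsilon\}$ is therefore a polytope in $B$ with $0$ in its interior. It is defined by at most $k+1$ inequalities $g_i\cdot x\le\varepsilon$, so it is a simplex and there are exactly $k+1$ of them, one for each facet of $S$. Let $v_i$ be the vertex opposite the facet on which $g_i\cdot x=\varepsilon$. The remaining assertions follow from $\pi=\psi$ on $S$. ∎

### 3.3. *The $(k+1)$-slope theorem*

Part (b) of the following theorem is due to Basu, Hildebrand, Köppe and Molinaro [3, Theorem 7]. Carrying information from the origin to the other cells, and obtaining continuity from subadditivity, are ideas taken from their proof. The correction takes the place of their linear system.

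**Theorem 3.2.** *Let $\pi$ satisfy the hypotheses of Lemma 3.1, with $\pi(u_0)=1$.*

(a) *$\pi$ is not the midpoint of two different subadditive valid inequalities for $\mathrm P(I^k,u_0)$.*

(b) *If $\pi$ is symmetric, then it is a facet for $\mathrm P(I^k,u_0)$.*

**Proof.** As in Section 2.2, the competitor $\rho$ is bounded, is additive wherever $\pi$ is, and has $\rho(u_0)=1$. It is also subadditive. In (a) this is assumed, and in (b) validity gives (2.3), with $\ge$ in place of the first equality, for all $u,v$. It suffices to show that $\rho$ is a multiple of $\pi$.

An affine function can take arbitrary values at the vertices of a simplex, and $\pi(v_j)=\varepsilon$ for every $j$. So we can choose $\lambda\in\mathbb R$ and $\mu\in\mathbb R^k$ such that
$$\varphi(x)=\rho(x)-\lambda\pi(x)-\mu\cdot x$$
vanishes at $v_0,\dots,v_k$. The function $\varphi$ is additive wherever $\pi$ is.

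(i) *$\varphi$ vanishes on $S$.* Since $\pi$ is linear between $0$ and $v_j$, step (i) of Lemma 2.1 gives $\varphi(hv_j)=0$ for $0\le h\le1$. A point of $S_i$ is a sum $\sum_{j\ne i}h_jv_j$ with $h_j\ge0$ and $\sum h_j\le1$. Its terms and partial sums lie in $S_i$, where $\pi$ is linear, so $\varphi$ vanishes at this point. The $S_i$ cover $S$.

(ii) *$\varphi$ vanishes everywhere.* By (i), $\rho(z)\to0$ as $z\to0$. Since $-\rho(-z)\le\rho(x+z)-\rho(x)\le\rho(z)$, both $\rho$ and $\varphi$ are continuous.

Let $x$ be interior to a cell $C$ of slope $g_i$, and choose $z$ interior to $S_i$ with $x+z\in C$. For all $y$ near $x$ we have $y\in C$ and $x+z-y\in S_i$. Hence $\pi(x+z)=\pi(y)+\pi(x+z-y)$, and (i) gives $\varphi(y)=\varphi(x+z)$. So $\varphi$ is locally constant in the interior of $C$, and by continuity it is constant on $C$. On any ball, $\varphi$ is therefore continuous and takes finitely many values. Thus $\varphi\equiv0$.

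Periodicity now gives $\mu=0$, so $\rho=\lambda\pi$. ∎

## 4. Exponential growth for some $\mathrm P(G_n,u_0)$

Gomory and Johnson apply their theorem to exhibit $\binom{2K}{K}$ extreme valid inequalities for $\mathrm P(G_{20K},\frac1{10})$ [8, Example 4.6]. For completeness, we recover exponential growth from Corollary 2.2. The check of subadditivity is of a familiar kind (compare [4, Lemma 3.3]), and no novelty is claimed for it.

**Example 4.1.** Let $n$ be a multiple of 4, let $m$ be an integer with $3\le m\le n/4$, and put $u_0=2m/n$. Define a function $w$ of period $n$, affine between consecutive integers, as follows.

- For $-m\le j\le2m$, let $w(j)=|j|$.
- For $3m\le j\le m+n/2$, let $w(j)=m$ if $j-3m$ is even. If $j-3m$ is odd, let $w(j)$ be either $m+1$ or $m-1$.
- Determine the remaining values by $w(j)+w(2m-j)=2m$.

These rules are consistent and leave $n/4-m$ free choices of sign. All slopes of $w$ are $\pm1$, and $w\ge m-1\ge\frac23m$ outside the interval $(-m,m)$ modulo $n$.

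With $z=2m-x-y$, the inequality $w(x)+w(y)\ge w(x+y)$ reads
$$w(x)+w(y)+w(z)\ge2m,$$
in which $x,y,z$ play the same role. It holds if all three terms are at least $\frac23m$. Otherwise we may assume that $|x|<m$. Then $w(x)=|x|$, and $w(x+y)\le w(y)+|x|$ because the slopes are $\pm1$. So $w$ is subadditive.

Corollary 2.2 applies to $\pi(u)=w(nu)/(2m)$ and gives $2^{n/4-m}$ different extreme valid inequalities for $\mathrm P(G_n,2m/n)$. For $n=20K$ and $m=K\ge3$, these are $16^K$ extreme valid inequalities for $\mathrm P(G_{20K},\frac1{10})$.
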